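\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\partial}
\newcommand{\si}{\sigma}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of Local Well-posedness for the\\ Heterogeneous Mean Field Game System}
\author{Claude}
\date{Autonomous unpublished manuscript}
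\maketitle

\begin{abstract}
Qiao's local well-posedness theorem concerns the infinite-dimensional Forward-Backward SDE (FBSDE) of a Heterogeneous Mean Field Game (HMFG). For Lipschitz data and a nondegenerate volatility, it gives a unique solution on a short horizon that depends only on the constant in the assumptions. We give an elementary proof that uses no PDE, decoupling field or Malliavin calculus. One $L^2$ inequality solves a truncated system, removes the truncation, and gives uniqueness among all square integrable solutions. The truncation is removed by switching off the noise on a predictable rectangle. Like the original proof, ours needs the derivative $\pa_pH$ of the Hamiltonian to be Lipschitz in the law for bounded $p$. The original statement omits this condition, and we show that it is false without it.
\end{abstract}

\noindent{\bf Keywords:} Heterogeneous Mean Field Game, forward-backward SDE, local well-posedness

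\medskip
\noindent{\it 2020 AMS Mathematics Subject Classification:} 91A16, 60H10, 49N80, 93E20

\section{Introduction}

Mean field games go back to Huang-Malham\'e-Caines \cite{HMC} and Lasry-Lions \cite{LL}, and describe large populations of identical players. Graphon games let the players differ through their positions in a network, see e.g.\ Caines-Huang \cite{CH} and Aurell-Carmona-Lauri\`ere \cite{ACL}. Qiao \cite{Qiao} brings several such models together in the Heterogeneous Mean Field Game (HMFG), where the coefficients of each type depend on the laws of all types. The central result \cite[Theorem 4.1]{Qiao} is that the associated FBSDE has a unique solution $(X,Y,Z)$ when the horizon is small.

The difficulty is that the coefficients of this FBSDE are Lipschitz only while $Z/\si$ stays bounded, where $\si$ is the volatility. The proof in \cite{Qiao} freezes the laws, truncates $Z$, and solves the frozen system by a contraction. It removes the truncation through the classical solvability of two quasilinear parabolic equations and a gradient bound. A second contraction, on a space of ensembles of path laws that must first be shown complete, then determines the laws.

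In this paper we keep the truncation and replace the rest by one inequality, Lemma \ref{lem:main}. The idea is the following. Switch off the noise on a set $R=(t_1,t_2]\times E$, where the event $E$ is known at time $t_1$. The modified system never sees the Brownian increments in $R$, so its martingale integrand $Z^R$ vanishes there. The contraction estimate bounds the effect of the modification, and so in $L^2$
\[
\|\one_RZ\|\le\|Z-Z^R\|\le M\|\one_R\si\|,
\]
where $M$ is the truncation level. Since $R$ is arbitrary, $|Z|\le M|\si|$ and the truncation is inactive. The tools are It\^o's isometry, Doob's inequality, martingale representation and Banach's fixed point theorem. We do not need $\si$ to be bounded or differentiable.

One hypothesis has to be made explicit. The proof in \cite{Qiao} uses that $\pa_pH$ is Lipschitz in the law for bounded $p$, although this is not among the listed assumptions. We state it as Assumption \ref{as:law}. Example \ref{eg} satisfies all the listed assumptions and has two solutions on every short horizon, so the hypothesis cannot be dropped.

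We now turn to related work. The short-time contraction for Lipschitz FBSDEs is classical, see Antonelli \cite{Ant} and Delarue \cite{Del}. Treating the type as a random variable is also known, see Lacker-Soret \cite{LS}, S{\o}jmark-Zhang \cite{SZ} and, on the Fubini extension itself, Amini-Amini-Chalal-Guo \cite{AACG}. Apart from PDE estimates, there are two usual ways to bound $Z$. One restarts the system from every time and state, builds a Lipschitz decoupling field, and relates $Z$ to that field; see Carmona-Delarue \cite[Chapter 4]{CD}, Fromm-Imkeller \cite{FI} and Mou-Zhang-Zhou \cite[Theorem 2.2]{MZZ}. The other differentiates the solution in the Malliavin sense; see Cheridito-Nam \cite{CN} and Kupper-Luo-Tangpi \cite{KLT}. Our argument needs neither construction. Its closest relative is the decoupling method of Geiss-Ylinen \cite{GY}, applied to FBSDEs by Zhou \cite{Zhou}, which obtains regularity by replacing the Brownian increments on an interval with independent ones. We borrow the idea of perturbing the noise on an interval. By deleting the increments, we stay on the original space and can reuse the contraction estimate.

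Section \ref{sec:setup} fixes the notation, and Section \ref{sec:hmfg} gives the system, the assumptions and the example. Section \ref{sec:local} contains the proof. Section \ref{sec:game} is a supplement on the game itself. It shows that the solution gives an equilibrium when the Hamiltonian has an admissible maximizer, and that the equilibrium is unique when the action set is convex and the running reward is continuous in the action.

\section{Setup}\label{sec:setup}

\subsection{Fubini Extension}

Let $(I,\mathcal I,\lambda)$ be the probability space of types and $(\Omega,\mathcal F,\mathbb P)$ the sample space. Let $(I\times\Omega,\mathcal W,\Q)$ be a Fubini extension of their product, that is, an extension on which Fubini's theorem still holds \cite{Sun}. We write $\E$ and $\|\cdot\|_2$ for the expectation and the $L^2$ norm under $\Q$, and $\eta^\theta=\eta(\theta,\cdot)$. We are given $\xi\in L^2(\Q)$ and a $\mathcal W$-measurable process $B$ such that, for a.e.\ $\theta$, $B^\theta$ is a real Brownian motion independent of $\xi^\theta$.

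Regard the coordinate $\theta$ as a random variable, and let $\cG_s$ be the completed $\si$-field generated by $\theta$, $\xi$ and $B_{[0,s]}$. By the Fubini property, $B$ is a $\Q$-Brownian motion independent of $\cG_0$. We take the initial time to be $0$. For a later initial time, shift the clock and include the earlier Brownian path in $\cG_0$. Let $\bS^2$ and $\bH^2$ be the Banach spaces of continuous adapted processes and of predictable processes on $[0,T]$, with norms
\[
\|X\|_{\bS}=\Big\|\sup_{s\le T}|X_s|\Big\|_2,\qquad \|Z\|_{\bH}=\Big(\E\int_0^T|Z_s|^2ds\Big)^{1/2}.
\]

We use martingale representation in the following form. If $W$ is a Brownian motion on $[t,T]$ independent of a $\si$-field $\mathcal H$, then every square integrable $\Gamma$ measurable with respect to $\mathcal H$ and $W$ equals $\E[\Gamma|\mathcal H]+\int_t^T\zeta_s\,dW_s$, for a unique square integrable $\zeta$ predictable for the filtration generated by $\mathcal H$ and $W$.

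\begin{rem}\label{rem:types}
An equation in these spaces is the same as a jointly measurable family of equations, one for a.e.\ type. Stochastic integrals can be computed type by type, since this holds for simple integrands and passes to $L^2$ limits. Adaptedness can also be checked type by type. Indeed, let $\eta\in L^2(\Q)$ be such that a.e.\ $\eta^\theta$ is a function of $(\xi^\theta,B^\theta_{[0,s]})$. Then $\eta-\E[\eta|\cG_s]$ has the same property, and it is orthogonal to $\one_J(\theta)g(\xi,B_{[0,s]})$ for all $J\in\mathcal I$ and all $g$ in a countable measure-determining family. By the Fubini property it vanishes for a.e.\ type.
\end{rem}

\subsection{Law Ensembles}

Let $\cM_0$ be the set of measurable families $\mu=(\mu^\theta)_{\theta\in I}$ of probability measures on $\R$ with $\int_I\int_\R|x|\,\mu^\theta(dx)\lambda(d\theta)<\infty$. Put $d_1(\mu,\nu)=\int_IW_1(\mu^\theta,\nu^\theta)\lambda(d\theta)$, where $W_1$ is the Wasserstein distance. The law ensemble of $\eta\in L^2(\Q)$ is $\cL(\eta)=(\mathbb P\circ(\eta^\theta)^{-1})_{\theta\in I}$, a nonrandom element of $\cM_0$. As $(\eta^\theta,\eta'^\theta)$ is a coupling of its marginals,
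\begin{equation}\label{eq:law}
d_1(\cL(\eta),\cL(\eta'))\le\E|\eta-\eta'|\le\|\eta-\eta'\|_2 .
\end{equation}
We need no other property of $d_1$.

\section{Heterogeneous Mean Field Games}\label{sec:hmfg}

\subsection{The FBSDE System}

A player of type $\theta$ chooses actions $a$ in a set $A$. She has drift $b(\theta,s,x,\mu,a)$, volatility $\si(\theta,s,x,\mu)$, running reward $F(\theta,s,x,\mu,a)$ and terminal reward $G(\theta,x,\mu)$, where $x\in\R$ and $\mu\in\cM_0$. From now on we omit the arguments $(\theta,s)$. Set
\[
h(x,p,\mu,a)=b(x,\mu,a)p+F(x,\mu,a),\qquad H=\sup_{a\in A}h,\qquad f=H-p\,\pa_pH .
\]
All these functions are taken to be jointly measurable. By Remark \ref{rem:types}, the HMFG system of \cite{Qiao} reads
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
X_s&=\xi+\int_0^s\pa_pH(X_r,Z_r/\si_r,\rho_r)\,dr+\int_0^s\si_r\,dB_r,\\
Y_s&=G(X_T,\rho_T)+\int_s^Tf(X_r,Z_r/\si_r,\rho_r)\,dr-\int_s^TZ_r\,dB_r,\\
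\rho_s&=\cL(X_s),\qquad \si_s=\si(X_s,\rho_s).
\end{aligned}\right.
\end{equation}

\subsection{Assumptions}

The following conditions hold uniformly in $(\theta,s)$. Lipschitz constants refer to the sum of the distances in the variables named.

\begin{assum}\label{as:main}
There is a constant $L\ge1$ such that:

(i) $\si$, $G$ and $H(\cdot,0,\cdot)$ are $L$-Lipschitz in $(x,\mu)$, and are bounded at some point $(0,\mu_0)$;

(ii) $|\si|\ge1/L$;

(iii) $\pa_pH$ exists, is bounded by $L$, and is $L$-Lipschitz in $(x,p)$.
\end{assum}

\begin{assum}\label{as:law}
For $|p|\le M:=8L+4$, the function $\pa_pH$ is $L$-Lipschitz in $\mu$.
\end{assum}

\begin{rem}
Assumption \ref{as:main} follows from the hypotheses listed in \cite[Assumptions 3.1, 3.3 and 3.12]{Qiao}. There $H$ is $L$-Lipschitz in $p$, and $H(x,0,\mu)=\sup_aF(x,\mu,a)$ inherits (i) from $F$; the other conditions are assumed directly. The Lipschitz property in Assumption \ref{as:law} is used in the last part of the proof of \cite[Theorem 4.1]{Qiao}, where the difference quotient $\delta^1$ of the drift with respect to the law is bounded by $L$.
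\end{rem}

\begin{eg}\label{eg}
Without Assumption \ref{as:law}, uniqueness can fail for every $T\in(0,2]$. Let $m=m(\mu)$ be the projection of $\int_I\int_\R x\,\mu^\theta(dx)\lambda(d\theta)$ onto $[0,1]$, which is $1$-Lipschitz in $\mu$. Take
\[
A=[0,1],\quad b=a,\quad\si=1,\quad G=0,\quad\xi=0,\quad F=\min(a\sqrt m,\,m)-a^2/2 .
\]
The minimum equals $m$ for $m\le a^2$ and $a\sqrt m$ for $m\ge a^2$, so $F$ is $1$-Lipschitz in $m$. Since $F+a^2/2$ is concave in $a$, the maximizer of $ap+F$ is unique, is $1$-Lipschitz in $p$, and equals $\pa_pH$. Nothing depends on $x$. Hence all the hypotheses listed in \cite{Qiao} hold with $L=2$.

At $p=0$ we have $\pa_pH=\sqrt m$ and $H=m/2$. Both $c(s)=0$ and $c(s)=s^2/4$ satisfy $c'=\sqrt c$, and each gives a solution of \eqref{eq:fbsde}:
\[
X_s=c(s)+B_s,\qquad Y_s=\frac12\int_s^Tc(r)\,dr,\qquad Z_s=0 .
\]
Both are also equilibria of the game, since the action $\sqrt{c(s)}$ maximizes the running reward. Their values are $0$ and $T^3/24$.
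\end{eg}

\section{Local Well-posedness}\label{sec:local}

Assumptions \ref{as:main} and \ref{as:law} are in force in this section. Let $\psi$ be the projection of $\R$ onto $[-M,M]$. The symbol $\Delta$ denotes an unprimed quantity minus its primed counterpart. We first note that a Lipschitz estimate for the coefficients needs only one of the two values of $p$ to be bounded.

\begin{lem}\label{lem:coef}
Given $(x,z,\mu)$ and $(x',z',\mu')$, put $\si=\si(x,\mu)$, $\si'=\si(x',\mu')$ and $p'=\psi(z'/\si')$. Suppose either that $p=\psi(z/\si)$, or that $p=z/\si$ and $|z'|\le M|\si'|$. Then, for $g=\pa_pH$ and for $g=f$,
\[
|g(x,p,\mu)-g(x',p',\mu')|\le K\big(|\Delta x|+|\Delta z|+d_1(\mu,\mu')\big),
\]
where $K\ge L$ depends only on $L$.
\end{lem}

\begin{proof}
Put $D=|\Delta x|+d_1(\mu,\mu')$. In the first case $\si p$ is the projection of $z$ onto $[-M|\si|,M|\si|]$, and likewise for $\si'p'$. In the second case $\si p=z$ and $\si'p'=z'$. In both, $|\Delta(\si p)|\le|\Delta z|+M|\Delta\si|$. Since $\si\Delta p=\Delta(\si p)-p'\Delta\si$, we get
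\[
|\Delta p|\le L|\Delta z|+2ML^2D .
\]
Now change $p$ to $p'$ first and $(x,\mu)$ to $(x',\mu')$ afterwards. Using $|p'|\le M$ and $H(x,p',\mu)=H(x,0,\mu)+\int_0^{p'}\pa_pH(x,q,\mu)\,dq$, we find
\[
|\Delta\pa_pH|\le L(|\Delta p|+D),\qquad|\Delta H|\le L|\Delta p|+L(1+M)D .
\]
Finally, $|\Delta f|\le|\Delta H|+L|\Delta p|+M|\Delta\pa_pH|$.
\end{proof}

Give $\bS^2\times\bH^2$ the norm $\|(X,Z)\|=\|X\|_\bS+\|Z\|_\bH$. For $U=(X,Z)$ in this space, put $\rho_s=\cL(X_s)$, $\si_s=\si(X_s,\rho_s)$ and $P_s=\psi(Z_s/\si_s)$. For a predictable set $R$, define $\Phi_R(U)=(\tilde X,\tilde Z)$ by
\begin{align}
\tilde X_s&=\xi+\int_0^s\pa_pH(X_r,P_r,\rho_r)\,dr+\int_0^s\one_{R^c}\,\si_r\,dB_r,\label{eq:X}\\
\Gamma&:=G(\tilde X_T,\cL(\tilde X_T))+\int_0^Tf(X_r,P_r,\rho_r)\,dr=\E[\Gamma|\cG_0]+\int_0^T\tilde Z_r\,dB_r.\label{eq:Z}
\end{align}
This is one Picard step for the truncated system with the noise switched off on $R$. Define $\Psi$ in the same way, with $R=\emptyset$ and $P_s=Z_s/\si_s$.

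Lemma \ref{lem:coef} with $(x',z',\mu')=(0,0,\mu_0)$ and Assumption \ref{as:main}(i) show that all the coefficients grow at most linearly. So these maps send $\bS^2\times\bH^2$ into itself. The solutions of \eqref{eq:fbsde} in $\bS^2\times\bS^2\times\bH^2$ correspond exactly to the fixed points of $\Psi$, through $Y_s=\E[\Gamma|\cG_s]-\int_0^sf(X_r,P_r,\rho_r)\,dr$.

\begin{lem}\label{lem:main}
Let $T\le\delta_0:=(4KM)^{-2}$. For all $U,U'\in\bS^2\times\bH^2$ and all predictable sets $R,R'$,
\begin{equation}\label{eq:main}
\|\Phi_R(U)-\Phi_{R'}(U')\|\le\frac12\|U-U'\|+\frac M2\,\|(\one_R-\one_{R'})\si'\|_\bH .
\end{equation}
If $|Z'|\le M|\si'|$ a.e., then also $\|\Psi(U)-\Psi(U')\|\le\frac12\|U-U'\|$.
\end{lem}

\begin{proof}
Put $\e=2K\sqrt T\,\|\Delta U\|$ and $\kappa=\|(\one_R-\one_{R'})\si'\|_\bH$. By \eqref{eq:law}, $d_1(\rho_s,\rho'_s)\le\|\Delta X\|_\bS$, and so $\|\Delta\si\|_\bH\le2L\sqrt T\|\Delta X\|_\bS\le\e$. For $g=\pa_pH$ and $g=f$, Lemma \ref{lem:coef}, the Cauchy-Schwarz inequality and $T\le1$ give
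\[
\Big\|\int_0^T|\Delta g|\,dr\Big\|_2\le K\sqrt T\,\big(2\sqrt T\,\|\Delta X\|_\bS+\|\Delta Z\|_\bH\big)\le\e .
\]
Apply Doob's inequality to \eqref{eq:X} and It\^o's isometry to \eqref{eq:Z}:
\[
\|\Delta\tilde X\|_\bS\le\e+2(\e+\kappa),\qquad\|\Delta\tilde Z\|_\bH\le\|\Delta\Gamma\|_2\le2L\|\Delta\tilde X\|_\bS+\e .
\]
The sum is at most $(6L+4)\e+(4L+2)\kappa\le M\e+\frac M2\kappa$, and $M\e\le\frac12\|\Delta U\|$ by the choice of $\delta_0$. The same lines apply to $\Psi$, with $\kappa=0$ and the second case of Lemma \ref{lem:coef}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:main} and \ref{as:law} hold, and let $T\le\delta_0$, a constant that depends only on $L$. Then \eqref{eq:fbsde} has a unique solution $(X,Y,Z)\in\bS^2\times\bS^2\times\bH^2$. Moreover, $|Z_s|\le M|\si(X_s,\rho_s)|$ holds $ds\times d\Q$-a.e.
\end{thm}

\begin{proof}
\emph{Step 1: the truncated systems.} By \eqref{eq:main} with $R'=R$, each $\Phi_R$ is a contraction. Let $U^R=(X^R,Z^R)$ be its fixed point. Write $(X,Z)=U^\emptyset$ and $\si_s=\si(X_s,\cL(X_s))$. Applying \eqref{eq:main} to $U^R$ and $U^\emptyset$ gives
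\begin{equation}\label{eq:switch}
\|Z^R-Z\|_\bH\le\|U^R-U^\emptyset\|\le M\|\one_R\si\|_\bH .
\end{equation}

\emph{Step 2: if $R=(t_1,t_2]\times E$ with $E\in\cG_{t_1}$, then $Z^R=0$ a.e.\ on $R$.} For $s\ge t_1$, let $\cG^\circ_s$ be generated by $\cG_{t_1}$ and the increments $B_r-B_{t_2}$, $t_2\le r\le s$. Thus $\cG^\circ_s=\cG_{t_1}$ for $s\le t_2$. Let $\mathcal K$ be the closed subspace of those $U\in\bS^2\times\bH^2$ for which $\one_EU_s$ is $\cG^\circ_s$-measurable for a.e.\ $s>t_1$.

Take $U\in\mathcal K$ and consider \eqref{eq:X}--\eqref{eq:Z}. The law ensembles are nonrandom, $\theta$ is $\cG_0$-measurable, and on $E$ the stochastic integral in \eqref{eq:X} skips $(t_1,t_2]$. Hence $\one_E\tilde X_s$ is $\cG^\circ_s$-measurable for $s\ge t_1$, and $\one_E\Gamma$ is $\cG^\circ_T$-measurable. By \eqref{eq:Z} and martingale representation in the filtration $\cG^\circ$,
\[
\int_{t_1}^T\one_E\tilde Z_r\,dB_r=\one_E\Gamma-\E[\one_E\Gamma|\cG_{t_1}]=\int_{t_2}^T\zeta_r\,dB_r
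\]
for some $\cG^\circ$-predictable $\zeta$. By It\^o's isometry, $\one_E\tilde Z$ vanishes on $(t_1,t_2]$ and equals $\zeta$ on $(t_2,T]$. So $\Phi_R(U)\in\mathcal K$ and $\tilde Z=0$ on $R$. Since $0\in\mathcal K$ and $U^R=\lim_n\Phi_R^n(0)$, the claim follows.

\emph{Step 3: existence.} By Step 2 and \eqref{eq:switch},
\[
\E\int_0^T\one_R\,\big(M^2\si_s^2-Z_s^2\big)\,ds\ge0
\]
for every such rectangle $R$. Finite disjoint unions of these rectangles form an algebra that generates the predictable $\si$-field over $(0,T]$. By the monotone class theorem, the inequality holds for every predictable set. Taking the set $\{|Z|>M|\si|\}$ shows that $|Z|\le M|\si|$ a.e. The truncation is therefore inactive, and $\Psi(U^\emptyset)=\Phi_\emptyset(U^\emptyset)=U^\emptyset$.

\emph{Step 4: uniqueness.} If $U$ is any fixed point of $\Psi$, the last part of Lemma \ref{lem:main} gives $\|U-U^\emptyset\|\le\frac12\|U-U^\emptyset\|$. Hence $U=U^\emptyset$.
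\end{proof}

\begin{rem}
(i) If $\si$ is bounded, as the proof in \cite{Qiao} requires, we recover the boundedness of $Z$ obtained there. If Assumption \ref{as:law} holds with some other Lipschitz constant, only $K$ and $\delta_0$ change.

(ii) Elements of $\bS^2$ and $\bH^2$ are defined for a.e.\ type. To treat a prescribed type $\theta$ for which $B^\theta$ is a Brownian motion, freeze the flow $\rho$ just found and apply the theorem with a one-point index space. This solves that player's FBSDE uniquely, from any initial state $x$ and with the same $\delta_0$.
\end{rem}

\section{Equilibrium of the HMFG}\label{sec:game}

The proof of the main theorem is complete. In \cite{Qiao}, the passage from the FBSDE to the game goes through the HJB equation, and we add here a direct argument. As in that paper, let $b$ be Lipschitz in $(x,\mu,a)$, and let $F$ be Lipschitz in $(x,\mu)$ and bounded at $(0,\mu_0)$, uniformly in the other variables.

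A \emph{strategy} is a measurable map $\beta:I\times[0,T]\times\R\to A$ that is uniformly Lipschitz in $x$. For a continuous flow $\rho$ in $\cM_0$, let $X^{\beta,\rho}$ be the solution of
\[
dX_s=b(X_s,\rho_s,\beta(X_s))\,ds+\si(X_s,\rho_s)\,dB_s,\qquad X_0=\xi .
\]
Let $J(\beta;\rho)$ be the conditional expectation, given $\cG_0$, of its total reward $G(X_T,\rho_T)+\int_0^TF(X_s,\rho_s,\beta(X_s))\,ds$. A pair $(\alpha,\rho)$ is an \emph{equilibrium} if $\rho_s=\cL(X^{\alpha,\rho}_s)$ for all $s$ and $J(\alpha;\rho)\ge J(\beta;\rho)$ a.s.\ for every strategy $\beta$. Its value is $J(\alpha;\rho)$.

\begin{thm}
Under these conditions and those of Theorem \ref{thm:main}, let $(X,Y,Z)$ solve \eqref{eq:fbsde}, with flow $\rho$.

(i) If $\alpha$ is a strategy and $\alpha(X_s)$ maximizes $h(X_s,Z_s/\si_s,\rho_s,\cdot)$ a.e., then $(\alpha,\rho)$ is an equilibrium with value $Y_0$.

(ii) If $A\subset\R^k$ is convex and $F$ is continuous in $a$, then every equilibrium has flow $\rho$ and value $Y_0$.
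\end{thm}

An admissible maximizer, as in (i), is also required in \cite{Qiao}. The two conditions in (ii) are ours; that paper leaves $A$ unspecified.

\begin{proof}
Since $bp+F\le H(x,0,\mu)+L|p|$ for all $p$, we have $|b|\le L$. If $a$ maximizes $h(x,p,\mu,\cdot)$, then $q\mapsto H(x,q,\mu)-b(x,\mu,a)q$ is minimal at $p$, and so
\begin{equation}\label{eq:env}
b(x,\mu,a)=\pa_pH(x,p,\mu),\qquad F(x,\mu,a)=f(x,p,\mu).
\end{equation}

For the moment let $\alpha$ be any strategy and $\rho$ any continuous flow, and put $X=X^{\alpha,\rho}$. Write the total reward as $\Gamma=J(\alpha;\rho)+\int_0^T\si_sP_s\,dB_s$. For a measurable feedback $\beta$, put $b_s(\beta)=b(X_s,\rho_s,\beta(X_s))$ and $h_s(\beta)=h(X_s,P_s,\rho_s,\beta(X_s))$. Let $\Q^\beta$ have as density the stochastic exponential of $\int\si_s^{-1}(b_s(\beta)-b_s(\alpha))\,dB_s$. The integrand is bounded by $2L^2$, so the density has moments of all orders, uniformly in $\beta$. By Girsanov's theorem, $X$ solves the state equation for $\beta$ under $\Q^\beta$. When $\beta$ is a strategy, uniqueness in law therefore gives
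\begin{equation}\label{eq:gap}
J(\beta;\rho)-J(\alpha;\rho)=\E^{\Q^\beta}\Big[\int_0^T\big(h_s(\beta)-h_s(\alpha)\big)ds\,\Big|\,\cG_0\Big].
\end{equation}

(i) By \eqref{eq:env}, the solution of \eqref{eq:fbsde} satisfies $X=X^{\alpha,\rho}$, $Z=\si P$ and $Y_0=J(\alpha;\rho)$. The right side of \eqref{eq:gap} is then nonpositive.

(ii) Let $(\alpha,\rho)$ be any equilibrium. As $\e\to0$, the processes $\e^{-1}\E[\Gamma(B_{(s+\e)\wedge T}-B_s)|\cG_s]$ converge to $\si P$ in $\bH^2$. By the Markov property they are functions of $(\theta,s,X_s)$. Hence $P_s=v(\theta,s,X_s)$ a.e.\ for some measurable $v$.

Fix $a\in A$, and let $S$ be the set of $(\theta,s,x)$ where $h(x,v,\rho_s,a)>h(x,v,\rho_s,\alpha)$. Choose measurable functions $\varphi_n$ with values in $[0,1]$, each uniformly Lipschitz in $x$ and zero where $|\alpha|>n$, such that $\varphi_n\to\one_S$ a.e.\ along $(\theta,s,X_s)$. By convexity, $\beta_n=\alpha+\varphi_n(a-\alpha)$ is a strategy. Along $X$ these strategies converge to $\beta=\alpha+\one_S(a-\alpha)$. Their densities converge in $L^2$, and $h(\beta_n)\to h(\beta)$ in $\bH^2$ by dominated convergence. Take expectations in \eqref{eq:gap} for $\beta_n$ and pass to the limit:
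\[
\E^{\Q^\beta}\int_0^T\big(h_s(a)-h_s(\alpha)\big)^+ds\le0 .
\]
As $\Q^\beta$ is equivalent to $\Q$, we get $h_s(a)\le h_s(\alpha)$ a.e. Letting $a$ run through a countable dense subset of $A$ shows that $\alpha(X_s)$ is a maximizer a.e. By \eqref{eq:env}, $(X,\si P)$ is a fixed point of $\Psi$, and Theorem \ref{thm:main} identifies its flow and value.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AACG} H. Amini, N. H. Amini, S. Chalal and G. Guo. Brownian motion on the Fubini extension space and applications. arXiv:2509.12096, 2025.

\bibitem{Ant} F. Antonelli. Backward-forward stochastic differential equations. \emph{Ann. Appl. Probab.} 3, 1993.

\bibitem{ACL} A. Aurell, R. Carmona and M. Lauri\`ere. Stochastic graphon games: II. The linear-quadratic case. \emph{Appl. Math. Optim.} 85, 2022.

\bibitem{CH} P. E. Caines and M. Huang. Graphon mean field games and their equations. \emph{SIAM J. Control Optim.} 59, 2021.

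\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{CN} P. Cheridito and K. Nam. BSDEs with terminal conditions that have bounded Malliavin derivative. \emph{J. Funct. Anal.} 266, 2014.

\bibitem{Del} F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.} 99, 2002.

\bibitem{FI} A. Fromm and P. Imkeller. Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs. arXiv:1310.0499, 2013.

\bibitem{GY} S. Geiss and J. Ylinen. Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs. \emph{Mem. Amer. Math. Soc.} 272, 2021.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.

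\bibitem{KLT} M. Kupper, P. Luo and L. Tangpi. Multidimensional Markov FBSDEs with superquadratic growth. arXiv:1505.01796, 2015.

\bibitem{LS} D. Lacker and A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. arXiv:2204.09642, 2022.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

\bibitem{MZZ} C. Mou, J. Zhang and J. Zhou. Local well-posedness of general mean field game master equations. arXiv:2606.29132, 2026.

\bibitem{Qiao} B. Qiao. Heterogeneous mean field games and local well-posedness. arXiv:2511.19766, November 2025.

\bibitem{SZ} A. S{\o}jmark and Z. Zhang. The mean-field control problem for heterogeneous forward-backward systems. arXiv:2602.17879, 2026.

\bibitem{Sun} Y. Sun. The exact law of large numbers via Fubini extension and characterization of insurable risks. \emph{J. Econom. Theory} 126, 2006.

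\bibitem{Zhou} X. Zhou. Coupling of forward-backward stochastic differential equations on the Wiener space, and application on regularity. arXiv:2506.10213, 2025.

\end{thebibliography}

\end{document}
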